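# Lower bounds on maximal asymptotic variances of redescending estimators of a location vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location vector in $\mathbb R^d$ is estimated from a fixed system of $m\ge d$ optimally weighted estimating equations, whose scores are odd, continuously differentiable and zero outside a ball of radius $c$. The errors are standard normal apart from a fraction $\varepsilon$ of centrally symmetric contamination. The risk is the supremum of the largest eigenvalue of the asymptotic covariance matrix. For M-estimators ($m=d$) we find the exact minimax risk and the exact level of contamination at which it becomes infinite, without assuming that the score is radial or a gradient. For large $d$ and $d\le c^2\le 2d$ we prove lower bounds for every $m$, and attain them up to absolute constants once $m$ exceeds a fixed power of $d$. In particular, let $c^2$ be a chi-squared quantile of fixed order greater than $\frac12$. Then every M-estimator has infinite risk at a contamination level of order $d^{-1/2}$, and the least number of equations giving finite risk at a fixed level is $\exp\{\Theta(d^{1/4})\}$.

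*Key words and phrases.* M-estimator, location vector, rejection point, asymptotic variance, variance breakdown, approximate rank.

## 1. Introduction and summary

Suppose that $X_1-\theta,\dots,X_n-\theta$ are independent vectors in $\mathbb R^d$ with a common distribution in

$$\mathscr F_\varepsilon=\{(1-\varepsilon)\Phi+\varepsilon G:\ G\text{ is invariant under }x\mapsto -x\},\tag{1.1}$$

where $\Phi=N(0,I_d)$ and $0<\varepsilon<1$. The scale is known. Throughout, $Z\sim\Phi$, $R=|Z|$ and
$$t=\varepsilon/(1-\varepsilon).$$

For $d=1$, Collins [4] showed how to evaluate the maximal asymptotic variance over $\mathscr F_\varepsilon$ of an M-estimator that rejects all residuals beyond a point $c$. His upper bound is finite until $\varepsilon$ reaches a breakdown point determined by the steepest descent of the score. We ask how small such bounds can be made, and how far their breakdown can be postponed, when $\theta$ is a vector.

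Let $\mathscr C$ be the space of odd $C^1$ functions $\mathbb R^d\to\mathbb R$ that vanish for $|x|\ge c$. Let $\Psi_{c,m}$ consist of the vectors $\psi$ formed from at least $d$ and at most $m$ linearly independent members of $\mathscr C$. Put

$$A(F)=\int\psi\psi^T dF,\qquad B(F)=\int D\psi\,dF,\qquad J(\psi,F)=B^TA^{-1}B,\qquad V(\psi,F)=J^{-1}.$$

When $m=d$, the matrix $V=B^{-1}AB^{-T}$ is the asymptotic covariance of the M-estimator defined by $\sum\psi(X_i-\hat\theta)=0$. When $m>d$, it is the least asymptotic covariance obtainable from $d$ linear combinations of the equations, with weights that may depend on $F$ (Hansen [11]). If $B$ has rank $d$, it is attained by one optimally weighted Gauss–Newton step from the coordinatewise median. Define

$$v(\psi,\varepsilon)=\sup_{F\in\mathscr F_\varepsilon}\lambda_{\max}V(\psi,F),\qquad v_m=\inf_{\psi\in\Psi_{c,m}}v(\psi,\varepsilon),\qquad v_\infty=\lim_{m\to\infty} v_m,$$

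where a singular $J$ gives the value $\infty$. The best variance breakdown point with $m$ equations is $\varepsilon_m=\sup\{\varepsilon:v_m<\infty\}$.

We evaluate $v_d$ and $v_\infty$ exactly for all $d$, $c$ and $\varepsilon$. In particular,

$$\frac{\varepsilon_d}{1-\varepsilon_d}=\beta:=\frac1d\,E[R(c-R)_+].\tag{1.2}$$

On the line $v_d=v_\infty$, so additional equations are of no use. In high dimensions the two values are far apart, and our main result describes the passage from one to the other. For $d\le c^2\le 2d$ put

$$\ell^2=c^2-d+\sqrt d,\qquad \sigma=\max\Big\{1,\frac{\sqrt d}{\log m}\Big\},\qquad W(\sigma)=1+t\sigma^2+\frac{(t\sigma^2)^3}{\ell^4}.\tag{1.3}$$

Theorems 5.1 and 6.1 give an absolute constant $C_0$ such that, for large $d$ and $m\ge d^{C_0}$,

$$\frac{\varepsilon_m}{1-\varepsilon_m}\asymp\frac{\ell}{\sigma},\qquad\text{and}\qquad v_m\asymp\frac{W(\sigma)}{1-\varepsilon}\quad\text{if } t\le\frac{\ell}{C_0\sigma}.$$

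The implied constants are absolute, and the impossibility halves of both statements hold for all $m\ge d$.

Suppose, for example, that the ball has a fixed normal probability greater than $\frac12$. Then M-estimators break down at $\varepsilon\asymp d^{-1/2}$. A sufficiently large polynomial number of equations postpones breakdown to order $d^{-1/4}\log d$, and no polynomial number does better. For fixed $\varepsilon$, finite risk takes $\exp\{\Theta(d^{1/4})\}$ equations, and risk bounded in $d$ takes $\exp\{\Theta(d^{1/2})\}$.

The minimax variance problem is due to Huber [12]. Collins [3] solved its redescending version on the line, obtaining the hyperbolic tangent score used below. Collins and Portnoy [6] continued [4] by the method of moment spaces. The multivariate minimax results of Collins [5], Collins and Wiens [7] and Wiens and Zheng [20] rest on spherical or elliptical symmetry, at least in a central region. Such symmetry excludes contamination concentrated on a line, which is what matters in (1.1). Rocke [18] advocated keeping the rejection radius near a chi-squared quantile in high dimensions. Dimension also causes breakdown of M-estimators of scatter (Maronna [15]) and of regression variances when $n/d$ is bounded (Donoho and Montanari [10]). Neither mechanism operates here, since the scatter is known and $n\to\infty$ first.

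Our lower bound for general $m$ adapts Razborov's [17] combination of symmetrization, trace norms and approximation theory. The construction uses random projection as in the theory of approximate rank [1]. The statistical query bounds of [9] also exploit a hidden direction of contamination, but they concern the computational cost of reducing bias.

Section 2 gives two examples. Section 3 gives a dual formula for the risk and evaluates $v_\infty$. Section 4 treats M-estimators. Sections 5 and 6 contain the lower bound and the construction for general $m$.

## 2. Preliminary examples

For a unit vector $u$ and $\chi\in\mathscr C$, write

$$Q_u(\chi)=E[2(u\cdot Z)\chi(Z)-\chi(Z)^2]+t\min_x\,[2\partial_u\chi(x)-\chi(x)^2].$$

The minimum is nonpositive. We have

$$u^TJ(\psi,F)u=\max_w\,(2w^TBu-w^TAw)=\max_{\chi\in\operatorname{span}\psi}\int(2\partial_u\chi-\chi^2)\,dF.\tag{2.1}$$

Since $E\partial_u\chi(Z)=E[(u\cdot Z)\chi(Z)]$, it follows that

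$$u^TJ(\psi,F)u\ge(1-\varepsilon)Q_u(\chi)\qquad(F\in\mathscr F_\varepsilon,\ \chi\in\operatorname{span}\psi).\tag{2.2}$$

For $k,s,L\ge0$ put

$$H_k(z)=k\tanh(kz/2),\qquad h_k(s,L)=\min\{s,\,H_k((L-s)_+)\}.$$

Then $2H_k'+H_k^2=k^2$. As a function of $s$, $h=h_k(s,L)$ satisfies $2h'-h^2\ge-k^2$ almost everywhere, with equality on its descending part.

The scores in the examples have corners, which can be removed as follows. Replace $\chi(x)$ by $\chi(\gamma x)/\gamma$ with $\gamma>1$, and convolve with a smooth even density of sufficiently small support. By Jensen's inequality this preserves the bound $2\partial_u\chi-\chi^2\ge-k^2$. The operation is linear, does not depend on $u$, and yields members of $\mathscr C$ that converge uniformly to $\chi$.

**EXAMPLE 2.1.** *Descent along radii.* Let $h(r)=h_k(r,c)$ and $\psi_k(x)=h(|x|)x/|x|$. With $\chi=u\cdot\psi_k$, $r=|x|$ and $\tau=(u\cdot x)^2/r^2$,

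$$2\partial_u\chi-\chi^2=\tau(2h'-h^2)+2(1-\tau)h/r\ge-k^2.$$

Smoothing and (2.2) give

$$1/v_d\ge(1-\varepsilon)\,j_d(k),\qquad j_d(k):=d^{-1}E[2Rh(R)-h(R)^2]-tk^2.\tag{2.3}$$

**EXAMPLE 2.2.** *Descent along chords.* Let $L(x)=(c^2-x_2^2-\dots-x_d^2)_+^{1/2}$ and $\chi(x)=\operatorname{sgn}(x_1)\,h_k(|x_1|,L(x))$. Then $2\partial_1\chi-\chi^2\ge-k^2$ almost everywhere. After smoothing, $Q_u(\chi)$ is continuous in $u$. Finitely many rotations of the smoothed function therefore serve all directions, with arbitrarily small loss. Writing $h=h_k(|Z_1|,L(Z))$, we obtain

$$1/v_\infty\ge(1-\varepsilon)\,j_\infty(k),\qquad j_\infty(k):=E[2|Z_1|h-h^2]-tk^2.\tag{2.4}$$

When $c^2-d\asymp\sqrt d$, a typical observation is at distance of order $1$ from the rejection boundary along its radius, but at distance of order $d^{1/4}$ along a prescribed direction. The second score thus has much more room to descend. The question is how many equations are needed to use that room.

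## 3. The general criterion

The first lemma is a directional form of Theorem 3.1 of [4].

**LEMMA 3.1.** *For $\psi\in\Psi_{c,m}$ and $|u|=1$,*

$$\min_{F\in\mathscr F_\varepsilon}u^TJ(\psi,F)u=(1-\varepsilon)\max_{\chi\in\operatorname{span}\psi}Q_u(\chi).$$

*The maximizer is unique, and its coefficients are continuous in $u$.*

**PROOF.** The functions $\psi\psi^T$ and $D\psi$ are even, continuous and compactly supported. Hence $(A(F),B(F))$ ranges over a compact convex set. The minimax theorem [19] allows the minimum over $F$ to be interchanged with the maximum in (2.1). For fixed $\chi$, the minimum is attained when $G$ is a symmetric pair of atoms at a minimizer of $2\partial_u\chi-\chi^2$. This proves the formula.

The function $Q_u(w\cdot\psi)$ is continuous in $(u,w)$ and strictly concave in $w$. It vanishes at $w=0$ and is negative outside a bounded set independent of $u$. The last assertion follows. □

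**LEMMA 3.2.** *Suppose that $\chi\in\mathscr C$ and $2\partial_u\chi-\chi^2\ge-k^2$. For $|x|\le c$, let $D(x)=\max\{s:|x+su|\le c\}$. Then $\chi(x)\le H_k(D(x))$. In particular, $|\chi|\le k$.*

**PROOF.** On a chord parallel to $u$, the function $\chi-H_k(D)$ is nonpositive at both ends. At a positive maximum we would have $\partial_u\chi=-H_k'(D)$ and $\chi^2>H_k(D)^2$, whence $2\partial_u\chi-\chi^2<-k^2$. The bound on $|\chi|$ follows by oddness. □

**THEOREM 3.1.** *For all $d$, $c$ and $\varepsilon$,*
$$1/v_\infty=(1-\varepsilon)\sup_{k\ge0}j_\infty(k).$$
*Moreover, $v_\infty<\infty$ if and only if $t<\beta_\infty:=E[\,|Z_1|(L(Z)-|Z_1|)_+]$.*

**PROOF.** Given $\chi\in\mathscr C$, let $-k^2=\min(2\partial_1\chi-\chi^2)$. By Lemma 3.2 and oddness, $z=\operatorname{sgn}(x_1)\chi(x)$ is at most $H_k((L(x)-|x_1|)_+)$. Under this restriction, $2|x_1|z-z^2$ is largest at $z=h_k(|x_1|,L(x))$. So $Q_{e_1}(\chi)\le j_\infty(k)$, and the formula follows from Lemma 3.1 and (2.4).

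Since $H_k(z)\le k^2z/2$, we have $j_\infty(k)/k^2\le\beta_\infty-t$. By dominated convergence, equality holds in the limit $k\downarrow0$. □

## 4. Application to M-estimators

Let $F_{(y)}=(1-\varepsilon)\Phi+\frac\varepsilon2(\delta_y+\delta_{-y})$, and recall $\beta$ from (1.2). The risk is unchanged when $\psi$ is multiplied by an invertible matrix, and averaging over rotations may even annihilate $\psi$. The optimality of a radial score therefore needs a direct argument.

**THEOREM 4.1.** *Let $d\ge1$ and $c>0$.*

(i) *If $t\ge\beta$, then for every $\psi\in\Psi_{c,d}$ there is a $y$ for which $B(F_{(y)})$ is singular. Thus $v_d=\infty$.*

(ii) *If $t<\beta$, then $1/v_d=(1-\varepsilon)\max_{k\ge0}j_d(k)>0$.*

**PROOF.** (i) Suppose that every $B(F_{(y)})$ is nonsingular. Taking $|y|>c$ shows that $B(\Phi)$ is nonsingular, so we may assume that $B(\Phi)=I$. Then

$$E[Z\cdot\psi(Z)]=d.\tag{4.1}$$

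The map $T(x)=x+t\psi(x)$ has the nonsingular derivative $B(F_{(x)})/(1-\varepsilon)$. Hence $|T|^2$ has no critical point at which $T\ne0$, and its maximum over the ball is attained on the boundary. So $|T|\le c$ on the ball, and

$$t\,x\cdot\psi(x)\le|x|(c-|x|)_+ .$$

The inequality is strict for small $x\ne0$. Taking expectations gives $t<\beta$.

(ii) We first choose $k$. Let $\rho$ be the density of $R$, let $h=h_k(\cdot,c)$, and let $g$ solve

$$t(g'+hg)=(r-h)\rho/d\quad\text{on }[0,c],\qquad g(0)=0.$$

Then $g\ge0$, and $\int_0^cg$ is continuous in $k$. This integral equals $\beta/t>1$ at $k=0$ and tends to $0$ as $k\to\infty$. Fix $k>0$ for which $g$ is a probability density.

For Lipschitz $M$ with $M(c)=0$, integration by parts gives

$$t\int_0^c(hM-M')g=\frac1d\int_0^cM\,(r-h)\rho.\tag{4.2}$$

The density $g$ vanishes on the initial interval where $h(r)=r$, so $\int(2h'-h^2)g=-k^2$. Combining this with (4.2) for $M=h$, we find

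$$j_0:=j_d(k)=\frac1dEh(R)^2+t\int h^2g>0.\tag{4.3}$$

By (2.3), it remains to exclude a $\psi\in\Psi_{c,d}$ with $1/v(\psi,\varepsilon)=(1-\varepsilon)j$ and $j>j_0$. Suppose there is one, and normalize it by $B(\Phi)=I$.

Fix a unit vector $w$. Put $f=w\cdot\psi$, and let $S$ be the set where $\nabla f$ is a multiple of $w$. This set is closed and symmetric, and contains $\{|x|\ge c\}$. If $G$ is symmetric and supported on $S$, then

$$B(F)^Tw=(1-\varepsilon)\Big(1+t\int\partial_wf\,dG\Big)w.$$

The inequality $w^TVw\le v(\psi,\varepsilon)$ therefore reads

$$\frac{(1+t\int\partial_wf\,dG)^2}{Ef(Z)^2+t\int f^2dG}\ge j.$$

Write the ratio $b^2/a$ as $\max_\lambda(2\lambda b-\lambda^2a)$ and apply the minimax theorem as in Lemma 3.1. We obtain $\lambda$ and $\kappa\ge0$ with

$$2\lambda-\lambda^2Ef(Z)^2-t\kappa^2\ge j,\qquad -\kappa^2=\min_S\,(2\lambda\partial_wf-\lambda^2f^2).\tag{4.4}$$

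Necessarily $\lambda>0$.

Although (4.4) controls the derivative only on $S$, it implies

$$\lambda f(x)\le H_\kappa(c-w\cdot x)\qquad(|x|\le c).\tag{4.5}$$

Indeed, a positive maximum of the difference would lie in the interior of the ball. There $\lambda\nabla f=-H_\kappa'w$, so the point would belong to $S$. It would also satisfy $2\lambda\partial_wf-\lambda^2f^2<-2H_\kappa'-H_\kappa^2=-\kappa^2$, which is impossible.

Now put

$$M(r)=H_\kappa(c-r)/\lambda,\qquad b=1+t\int M'g,\qquad \nu^2=Ef(Z)^2+t\int M^2g.$$

Since $2\lambda M'-\lambda^2M^2=-\kappa^2$, (4.4) says that $2\lambda b-\lambda^2\nu^2\ge j$. Hence $b\ge\nu\sqrt j$. By (4.3) and the Cauchy–Schwarz inequality,

$$b>\nu\sqrt{j_0}\ge E[f(Z)\,w\cdot\psi_k(Z)]+t\int Mhg.$$

Using (4.2), and then (4.5) at $x=rw$, we conclude that

$$1-E[(w\cdot\psi(Z))(w\cdot\psi_k(Z))]>\frac1d\int_0^c w\cdot\psi(rw)\,(r-h(r))\rho(r)\,dr.$$

This holds for every unit $w$, and both sides are continuous in $w$. By (4.1), both sides have the same average over the sphere, namely $1-d^{-1}E[\psi(Z)\cdot\psi_k(Z)]$. This is a contradiction. □

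**TABLE 1.** *Best variance breakdown point of an M-estimator, from (1.2), when $c^2$ is the $.975$ quantile of $\chi^2_d$*

| $d$ | 1 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $\varepsilon_d$ | .45 | .42 | .29 | .12 | .04 |

## 5. A lower bound for any number of equations

In this section and the next, $d\le c^2\le2d$ and $d$ exceeds a sufficiently large absolute constant $d_0$. The letter $C$ denotes absolute constants that may change from line to line.

**THEOREM 5.1.** *Let $d\ge d_0$, $d\le c^2\le 2d$ and $m\ge d$, and use the notation (1.3). If $\psi\in\Psi_{c,m}$ has $v(\psi,\varepsilon)<\infty$, then*

$$t\le C\,\frac\ell\sigma\qquad\text{and}\qquad v(\psi,\varepsilon)\ge\frac{W(\sigma)}{C(1-\varepsilon)}.$$

We shall average the maximizers of Lemma 3.1 over rotations. Averaging destroys the bound $m$ on their rank, but it leaves a function that is nearly analytic. Below, $dO$ is Haar probability measure on the orthogonal group.

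**LEMMA 5.1.** *Let $\kappa(u,y)=\sum_{i=1}^m\alpha_i(u)\gamma_i(y)$, where the $\alpha_i$ and $\gamma_i$ are continuous real functions on $S^{d-1}$. Suppose that $\kappa$ is odd in $y$ and $|\kappa|\le N$. Define $f$ by $f(u\cdot y)=\int\kappa(Ou,Oy)\,dO$. There is an odd function $g$, analytic on $|z|\le\frac12$ and real on the real axis, such that*

$$|g(z)|\le\sqrt m\,N\quad(|z|\le\tfrac12),\qquad |g(\tau)-f(\tau)|\le2\sqrt m\,Ne^{-(d-1)/32}\quad(-\tfrac12\le\tau\le\tfrac12).$$

**PROOF.** Give the sphere its uniform probability measure. The operator $T$ with kernel $\kappa$ has rank at most $m$ and Hilbert–Schmidt norm at most $N$. Its trace norm is therefore at most $\sqrt mN$.

Let $\Pi_n$ be the projection on the spherical harmonics of degree $n$, and let $d_n$ be its rank. Its kernel is $d_nP_n(u\cdot y)$, where $P_n$ is the Gegenbauer polynomial normalized by $P_n(1)=1$. We have $\int P_n(u\cdot y)^2dy=1/d_n$, and Laplace's formula reads

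$$P_n(\tau)=E\big(\tau+i\xi\sqrt{1-\tau^2}\big)^n,$$

where $\xi$ is a coordinate of a uniform point of $S^{d-2}$ (see [16]).

The coefficient of $P_n$ in the expansion of $f$ is

$$a_n=d_n\iint\kappa(u,y)P_n(u\cdot y)\,du\,dy=\operatorname{tr}(\Pi_nT).$$

The projections are mutually orthogonal, so $\sum|a_n|\le\sqrt mN$. Thus $f=\sum a_nP_n$ uniformly, and only odd $n$ occur. Set

$$g(z)=\sum_na_n\,E\big[\big(z+i\xi\sqrt{1-z^2}\big)^n;\ |\xi|\le\tfrac14\big].$$

For $|z|\le\frac12$ and $|\xi|\le\frac14$, the base of the power has modulus at most $\frac12+\frac{\sqrt5}8<1$. This gives analyticity and the first bound. The symmetry of $\xi$ makes $g$ odd and real on the real axis. For real $\tau$ the base has modulus at most $1$ for every $\xi$. The second bound thus follows from the spherical cap estimate $P(|\xi|>\frac14)\le2e^{-(d-1)/32}$. □

**LEMMA 5.2.** *Let $g$ be analytic on the closed upper half-disc of radius $\varrho$. Suppose that $|g|\le T$ there, where $T\ge1$, and that $|g|\le1$ on the diameter. Then $|g(z)|\le T^{2|z|/\varrho}$.*

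**PROOF.** The harmonic measure of the semicircle at $z$ is

$$\frac2\pi\arg\frac{\varrho+z}{\varrho-z}\le\frac4\pi\arcsin\frac{|z|}\varrho\le\frac{2|z|}\varrho.$$

Apply the maximum principle to the subharmonic function $\log|g|$. □

**PROOF OF THEOREM 5.1.** Write $1/v(\psi,\varepsilon)=(1-\varepsilon)j$.

*Step 1: normalization.* Let $\chi_u$ be the maximizer in Lemma 3.1. Put $b_u=E[(u\cdot Z)\chi_u(Z)]$ and $-k_u^2=\min(2\partial_u\chi_u-\chi_u^2)$. Since $b_u^2\le E\chi_u(Z)^2$,

$$2b_u-b_u^2-tk_u^2\ge j>0.$$

In particular $j\le1$. If $t\le1/d$, then $t\sigma^2\le1$ and both assertions follow at once. Assume that $t>1/d$.

We have $2b_u\ge j+tk_u^2\ge2k_u\sqrt{tj}$. By Lemma 3.2, the functions $f_u=\chi_u/b_u$ satisfy

$$E[(u\cdot Z)f_u(Z)]=1,\qquad\partial_uf_u\ge-1/t,\qquad|f_u|\le M:=(tj)^{-1/2}.\tag{5.1}$$

Integrating the derivative bound to the boundary, and using oddness, gives also

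$$|f_u|\le N:=\min\{M,2c/t\}\le3d^{3/2}.$$

*Step 2: averaging.* The function $\bar f(x)=\int f_{Oe_1}(Ox)\,dO$ satisfies (5.1) with $u=e_1$. It has the form $\bar f(x)=p_r(x_1)$, where $r=|x|$ and $p_r$ is odd. Put $q=(c^2-r^2)_+$. Since $\bar f$ vanishes both on $\{x_1=0\}$ and on the boundary, integration in the direction $e_1$ gives, for $0<s\le r$,

$$-\frac st\le p_r(s)\le\frac{\sqrt{q+s^2}-s}t\le\frac1t\min\Big\{\sqrt q,\ \frac q{2s}\Big\}.\tag{5.2}$$

Also

$$E[\,|Z_1|\,p_R(|Z_1|)\,]=1.\tag{5.3}$$

When $r=R$, we have $(Eq^2)^{1/2}\le c^2-d+\sqrt{2d}\le\sqrt2\,\ell^2$. Hence

$$E[Z_1^2q]\le3\ell^2,\qquad E[Z_1^2\sqrt q]\le2\ell,\qquad E[\,|Z_1|\sqrt q\,]\le2\ell.\tag{5.4}$$

*Step 3: use of the rank.* In this step suppose that $\sigma>1$, so that $\log m=\sqrt d/\sigma<\sqrt d$. Fix $r$ with $\sqrt d/2\le r<c$. Apply Lemma 5.1 to $\kappa(u,y)=f_u(ry)$ and rescale. We obtain an odd analytic function $g_r$ on $|z|\le r/2$, bounded by $\sqrt mN$, such that

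$$|g_r(s)-p_r(s)|\le\delta:=N/d^3\qquad(-r/2\le s\le r/2).$$

Note that $\delta\le\min\{N,\,1/t,\,3d^{-3/2}\}$ and $\sigma\le r/2$.

Let $\mu=\sigma+\sqrt q$. On the upper half-disc of radius $r/2$ consider

$$\frac{g_r(z)}{2N}\qquad\text{and}\qquad\frac{t\,g_r(z)}{2(z+i\mu)}.$$

Both are bounded by $m^2$. Both are bounded by $1$ on the diameter, the second because (5.2) gives $t|g_r(s)|\le|s|+\mu$. For $|z|\le\sigma$, the exponent in Lemma 5.2 is at most $8/\log m$, so both functions are bounded there by $e^{16}$. Reflection in the real axis now gives

$$|g_r(z)|\le C\Gamma\quad(|z|\le\sigma),\qquad\Gamma:=\min\{M,(\sigma+\sqrt q)/t\}.$$

By Schwarz's lemma, the even function $e(z)=g_r(z)/z$ satisfies

$$|e(z)|\le C\Gamma/\sigma,\qquad|e(z)-e(0)|\le C\Gamma|z|^2/\sigma^3\qquad(|z|\le\sigma).$$

The first of these estimates for $s\le\sigma$, and the bound $p_r(s)\le\Gamma$ for $s>\sigma$, yield

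$$p_r(s)\le C\Gamma s/\sigma+\delta\qquad(0<s\le r).\tag{5.5}$$

Next let $0<s_0\le\sigma$. For $s\le s_0$, compare $e(s)$ with $e(s_0)$ and use (5.2) at $s_0$. For $s>s_0$, use (5.2) directly. In both cases

$$p_r(s)\le s\Big[\frac q{2ts_0^2}+\frac{C\Gamma s_0^2}{\sigma^3}\Big]+2\delta.\tag{5.6}$$

Insert (5.5) and (5.6) in turn into (5.3). The event $\{R<\sqrt d/2\}$ has probability at most $e^{-d/4}$. For large $d$, this event and the terms in $\delta$ together contribute less than $\frac12$. By (5.4), for an absolute constant $C_1$,

$$1\le\frac{C_1}\sigma\min\Big\{M,\frac{\sigma+\ell}t\Big\},\tag{5.7}$$

$$1\le\frac{C_1\ell^2}{ts_0^2}+\frac{C_1s_0^2}{\sigma^3}\min\Big\{M,\frac{\sigma+\ell}t\Big\}\qquad(0<s_0\le\sigma).\tag{5.8}$$

*Step 4: conclusion.* Inequality (5.7) holds also when $\sigma=1$, directly from (5.1)–(5.4). Since $1/j=tM^2$ and $j\le1$, it gives

$$1/j\ge(1+t\sigma^2)/C,\qquad t\le C_1(1+\ell/\sigma).\tag{5.9}$$

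If $\sigma\le\ell$, then $t\le2C_1\ell/\sigma$ and $t\sigma^2\le2C_1\ell^2$. Thus $W(\sigma)\le C(1+t\sigma^2)$, and the theorem follows from (5.9).

If $\sigma>\ell$, then $\sigma>1$. Put $s_0^2=2C_1\ell^2/t$. When $s_0>\sigma$, we again have $t\sigma^2\le2C_1\ell^2$ and $t\le2C_1\ell/\sigma$, and we conclude as before. When $s_0\le\sigma$, (5.8) gives

$$t\sigma^3/\ell^2\le C\min\{M,\sigma/t\}.$$

Hence $t\le C\ell/\sigma$ and $1/j=tM^2\ge(t\sigma^2)^3/(C\ell^4)$. With (5.9), this completes the proof. □

## 6. Equations that attain the bound

**THEOREM 6.1.** *There is an absolute constant $C_0$ with the following property. If $d\ge d_0$, $d\le c^2\le 2d$, $m\ge d^{C_0}$ and $t\le\ell/(C_0\sigma)$, then some $\psi\in\Psi_{c,m}$ satisfies*

$$v(\psi,\varepsilon)\le C_0\,W(\sigma)/(1-\varepsilon).$$

We use three classical facts.

- *Kellogg's inequality* [14]. A real polynomial of degree $n$ satisfies $\max|\nabla P|\le n^2\max|P|$, both maxima being over the unit ball.
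- *Bernstein's inequality* [2]. An entire function of exponential type at most $\tau$ satisfies $|p^{(n)}(0)|\le\tau^n\sup_{\mathbb R}|p|$.
- *The Johnson–Lindenstrauss lemma* [13], [8]. Given $N\ge2$ vectors of norm at most $1$ and $0<\eta<1$, some linear map into a Euclidean space of dimension at most $C\eta^{-2}\log N$ changes each of their inner products by at most $\eta$.

**LEMMA 6.1.** *Let $1\le n\le d$ and $0<\eta<\frac12$. There is a space $\mathscr P_n$ of homogeneous polynomials of degree $n$, of dimension at most $C\eta^{-2}d\log(d/\eta)$, with the following property. For every unit $u$, some $P\in\mathscr P_n$ satisfies*

$$|P(x)-(u\cdot x)^n|\le\eta,\qquad|\nabla[P(x)-(u\cdot x)^n]|\le d^2\eta\qquad(|x|\le1).$$

**PROOF.** Take an $\eta/(4n^2)$-net of the unit ball with at most $(12n^2/\eta)^d$ points. Choose a linear map $\Pi$, into a space of the stated dimension, that preserves within $\eta/4$ the inner products of the tensors $x^{\otimes n}$ for $x$ in the net. Let $\mathscr P_n$ be spanned by the coordinates of $\Pi x^{\otimes n}$.

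Given $u$, let $u'$ be a nearest point of the net, and put $P(x)=\langle\Pi u'^{\otimes n},\Pi x^{\otimes n}\rangle$. Let $\Delta$ be the maximum of $|P(x)-(u'\cdot x)^n|$ on the ball. Kellogg's inequality gives $\Delta\le\eta/4+\eta\Delta/4$, so $\Delta\le\eta/2$. Replacing $u'$ by $u$ costs at most $\eta/4$. A second use of Kellogg's inequality bounds the gradient. □

**PROOF OF THEOREM 6.1.** In Steps 1–3, $\sigma$ is an arbitrary number in $[1,\sqrt d]$. We assume that $t\le\gamma\ell/\sigma$, where the absolute constant $\gamma\le1$ is chosen in Step 2.

*Step 1: a score on the line.* Define $a$, $b$ and $\Lambda$ by

$$a\min(a,\sigma)=\frac{\gamma\ell^2}t,\qquad b=\max(a,\sigma),\qquad\Lambda=\frac{b^2}{a^2}=\max\Big\{1,\frac{t\sigma^2}{\gamma\ell^2}\Big\}.$$

The assumption on $t$ gives

$$a\ge\ell\ge d^{1/4},\qquad\Lambda\le d,\qquad\frac{\Lambda\sigma}b=\frac{t\sigma^2}{\gamma\ell^2}\le\frac\gamma t.\tag{6.1}$$

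With $S(y)=(\sin y/y)^2$, put

$$p_1(s)=\int_0^sS(z/\sigma)\,dz,\qquad p_2(s)=S(s/b)^2\Big(1-\frac{s^2}{a^2}\Big),\qquad p=p_1p_2.$$

The function $p$ is odd and entire, of exponential type at most $6/\sigma$. Its factors satisfy

$$0\le p_1'\le\min(1,\sigma^2/s^2),\qquad|p_1|\le\min(|s|,2\sigma),$$

$$|p_2|\le\Lambda,\qquad|p_2'|\le C\Lambda/b,\qquad|p_2-1|\le2s^2/a^2.$$

Moreover, $0\le p_2\le1$ for $|s|\le a$, and $p_2\le0$ elsewhere. It follows that $p_1'p_2\ge-\Lambda\min(1,\sigma^2/a^2)\ge-\Lambda\sigma/b$. By (6.1),

$$|p|\le2\sigma\Lambda,\qquad p'\ge-C\gamma/t,\qquad s\,p(s)\le2\gamma\ell^2/t,\tag{6.2}$$

where $C$ does not depend on $\gamma$.

*Step 2: rejection.* Fix a $C^1$ function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\vartheta'\le2$. Put

$$\zeta(x)=\vartheta\big((c^2-|x|^2)/\ell^2\big),\qquad f_u(x)=\zeta(x)\,p(u\cdot x).$$

Then $f_u\in\mathscr C$ and $|\nabla\zeta|\le4c/\ell^2\le6$. With $s=u\cdot x$, (6.2) gives

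$$\partial_uf_u=\zeta\,p'(s)-2\ell^{-2}\vartheta'\cdot s\,p(s)\ge-C\gamma/t.$$

Consider the event that $\frac12\le|Z_1|\le1$ and $Z_2^2+\dots+Z_d^2\le d-1-\sqrt d$. By the central limit theorem, its probability is bounded away from zero for large $d$. On this event $\zeta(Z)=1$ and $Z_1p_1(Z_1)\ge S(1)/4$. Since $sp_1(s)\ge0$ everywhere, there is an absolute $\alpha>0$, independent of $\gamma$, such that for large $d$

$$E[(u\cdot Z)f_u(Z)]\ge E[Z_1p_1(Z_1)\zeta(Z)]-6/a^2\ge4\alpha.$$

Also $Ef_u(Z)^2\le E[Z_1^2(1+2Z_1^2)^2]\le C$. Now fix $\gamma$ so small that $\partial_uf_u\ge-\alpha/t$.

*Step 3: reduction to finitely many equations.* Write $p(cz)=\sum_{n\text{ odd}}\pi_nz^n$, and let $K=6c/\sigma\le9\sqrt d/\sigma$. By Bernstein's inequality, $|\pi_n|\le2d^{3/2}K^n/n!$. Hence, for large $d$,

$$\sum_n|\pi_n|\le2d^{3/2}e^K,\qquad\sum_{n>d}n|\pi_n|\le2d^{3/2}\sum_{n>d}n\,(25/\sqrt d)^n\le d^{-3}.$$

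Apply Lemma 6.1 with $\eta=d^{-7}e^{-K}$ for each odd $n\le d$. Let $\psi$ be a basis of the span of the functions $\zeta(x)P(x/c)$, where $P$ runs through these spaces $\mathscr P_n$. Its components belong to $\mathscr C$. For an absolute $C_2\ge1$, their number is at most

$$d^{C_2}\exp(C_2\sqrt d/\sigma).\tag{6.3}$$

In the series for $f_u$, discard the terms with $n>d$ and replace each remaining power $(u\cdot x/c)^n$ by its approximation from Lemma 6.1. This gives $\tilde f_u\in\operatorname{span}\psi$ with

$$|\tilde f_u-f_u|\le2d^{-3},\qquad|\nabla(\tilde f_u-f_u)|\le14d^{-3}.$$

Since $t\le\ell\le\sqrt{2d}$, for large $d$ we have

$$E[(u\cdot Z)\tilde f_u(Z)]\ge3\alpha,\qquad\partial_u\tilde f_u\ge-2\alpha/t,\qquad E\tilde f_u(Z)^2\le C,\qquad|\tilde f_u|\le3\sigma\Lambda.$$

Therefore, for $\lambda>0$,

$$Q_u(\lambda\tilde f_u)\ge2\alpha\lambda-\lambda^2(C+9t\sigma^2\Lambda^2).$$

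Maximizing over $\lambda$ and using (2.2) for every $u$, we obtain

$$(1-\varepsilon)\,v(\psi,\varepsilon)\le\alpha^{-2}(C+9t\sigma^2\Lambda^2)\le C\,W(\sigma).$$

*Step 4: choice of the resolution.* Return to the value of $\sigma$ in (1.3), and apply Steps 1–3 with $\sigma'=2C_2\sigma$. This number is at most $\sqrt d$ for large $d$. The count (6.3) is then at most $d^{C_2}\sqrt m$, which does not exceed $m$ if $m\ge d^{2C_2}$. The condition $t\le\gamma\ell/\sigma'$ holds if $C_0\ge2C_2/\gamma$. Finally, $W(\sigma')\le CW(\sigma)$. □

**COROLLARY 6.1.** *Let $c^2$ be the quantile of $\chi^2_d$ of a fixed order in $(\frac12,1)$, and let $d\to\infty$. The following hold, with constants depending only on the quantities held fixed.*

(i) $\varepsilon_d\asymp d^{-1/2}$.

(ii) *If $m=d^{A}$ for a fixed integer $A\ge C_0$, then $\varepsilon_m\asymp d^{-1/4}\log d$.*

(iii) *For fixed $\varepsilon\in(0,1)$, the least $m$ with $v_m<\infty$ satisfies $\log m\asymp d^{1/4}$.*

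(iv) *For fixed $\varepsilon\in(0,1)$ and $m=m(d)$, we have $\limsup v_m<\infty$ if and only if $\liminf d^{-1/2}\log m>0$.*

**PROOF.** Here $\ell\asymp d^{1/4}$. With $q=(c^2-R^2)_+$, we have $R(c-R)_+=Rq/(c+R)$. This is at most $q/2$, and $Eq\le\sqrt2\ell^2$. It is at least $\ell^2/4$ on the event $\{d/4\le R^2\le d-\sqrt d\}$, whose probability stays bounded away from zero. So $\beta\asymp\ell^2/d$, and (i) follows from Theorem 4.1. The other statements follow by substituting $\ell\asymp d^{1/4}$ in Theorems 5.1 and 6.1. □

## 7. Concluding remarks

The lower bounds do not depend on allowing atoms. The matrices $A(F)$ and $B(F)$ are weakly continuous in $G$, so $v(\psi,\varepsilon)$ is unchanged if $G$ must have a smooth density. The statements about breakdown also hold with the trace, or any matrix norm, in place of the largest eigenvalue.

Every member of $\mathscr F_\varepsilon$ differs from $\Phi$ by at most $\varepsilon/2$ on each half-space. The lower bounds therefore apply to the half-space version of the symmetric Kolmogorov model of [4] with radius $\varepsilon/2$. We do not claim that they are sharp there.

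Three restrictions should be noted. First, the covariance of the normal component is known, and estimators that fit a scale or scatter matrix are not covered. Second, the system $\psi$ may depend on $d$, $c$ and $\varepsilon$, and its weights may depend on the data, but the system itself is fixed. If equations are selected by the data from a finite list, then $m$ is the dimension of the span of the whole list. Theorem 5.1 is thus not a bound on computing time. Third, for $d<m<d^{C_0}$ the lower bound holds, but we have not shown that it is attained.
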